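# Instance-Optimal Distributed Multitask Learning via Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonconvex couplings are used in multitask learning so that tasks with few samples can help one another. Optimization theory for these models gives stationary points, and statistical theory mostly gives worst-case rates for well-balanced tasks. This article determines how well each individual task can be learned in an arbitrary family of Gaussian regression tasks with a shared subspace. The answer is given by a matrix fixed-point equation. We prove a lower bound for every family and every task. When the number of tasks is at most of the order of the dimension, one distributed algorithm meets this bound for all tasks at once, up to a logarithmic factor in sample size and the usual cost of fitting within the subspace. Without noise, we remove both the logarithmic factor and the restriction on the number of tasks: all tasks are recovered in polynomial time when a necessary matroid condition holds with a constant to spare and each task has of the order of rank plus log(number of tasks) samples. In that regime every stationary point of an explicit nonconvex objective is accurate, so distributed ADMM succeeds from any starting point. No incoherence or condition-number assumption is made.**

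***Index Terms*—ADMM, distributed, instance optimality, low-rank recovery, multitask learning, nonconvex optimization.**

## I. Introduction and Related Work

This article asks what can be learned by solving problems of the form

$$\min_{\{x_i\}}\ \sum_{i=1}^m f_i(x_i)+h(x_1,\dots,x_m) \tag{1}$$

where node $i$ holds $f_i$, and both $f_i$ and $h$ may be nonconvex. Wang, Yan, Jin, and Li [1] analyzed a distributed alternating direction method of multipliers (ADMM) for (1), in order to use nonconvex couplings in multitask learning (MTL). Their analysis concerns stationarity. It leaves open the question behind the application: how much can a given task gain from the others, and can a method of this kind obtain that gain?

### A. Motivating Application: Learning Unequal Tasks

Task $i$ has $m_i$ samples

$$y_i=A_ix_i^\star+\sigma_i\xi_i,\qquad A_i\in\mathbb R^{m_i\times n}. \tag{2}$$

The parameters $x_i^\star$ span an unknown subspace $U$ of dimension $r$, and $m_i$ may be far smaller than $n$. As [1] stresses, real collections contain task groups and outlier tasks. Tasks also differ in sample size, signal strength and noise. A single average rate cannot describe such a collection, so we use two finer quantities.

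*In the Presence of Noise:* For $\gamma>0$, let $W_\gamma\succ0$ be the unique solution of

$$W^{-1}=I+\frac1\gamma\sum_{j=1}^m\frac{m_j\,x_j^\star x_j^{\star T}}{\sigma_j^2+x_j^{\star T}Wx_j^\star},\qquad\text{and put}\quad p_i(\gamma)=x_i^{\star T}W_\gamma x_i^\star. \tag{3}$$

We show that $p_i(\gamma)$, with $\gamma$ roughly $n$, is the squared error that task $i$ pays for not knowing $U$. The denominator has a simple meaning: whatever remains unknown about task $j$ acts as extra noise when task $j$ helps the others.

*In the Absence of Noise:* Define the strength of the family by

$$\operatorname{str}=\min_{F\subsetneq U}\ \frac{\sum_{i:\,x_i^\star\notin F}m_i}{r-\dim F} \tag{4}$$

where $F$ ranges over subspaces. By Edmonds' theorem [2], $\lfloor\operatorname{str}\rfloor$ is the largest number of disjoint bases of $U$ that can be formed from $m_i$ copies of each $x_i^\star$. We show that the threshold for recovering all tasks is $\operatorname{str}\asymp n$.

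### B. Related Work

Model (2) has been treated by moment methods and factorization [3], alternating minimization [4], trace-norm regularization [5], and first-order methods [6]. These works bound a subspace error or an aggregate error, typically under conditions that keep the tasks comparable or diverse. Task-wise bounds for similar representations appear in [7], and sharp rates for the shared subspace in [8]. The linear regression results in these two papers use of the order of $n$ or more samples per task.

The noiseless model is also called low-rank column-wise sensing. Vaswani [9] reaches accuracy $\epsilon$ from $C\kappa_0^4\mu_0^2(m+n)r(\kappa_0^4r+\log(1/\epsilon))$ samples, where $\kappa_0$ is a condition number and $\mu_0$ an incoherence parameter. Convex programming gives nearly linear dependence on $r$, again under an incoherence-type condition [10]. In matrix completion, incoherence can be avoided by sampling according to leverage scores [11], or by recovering only most rows and columns [12]. Here the sample sizes are given, and every task receives a guarantee.

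Several ingredients are borrowed. Equation (3) is a regularized form of Tyler's equation [13] and of Forster's scaling [14], whose relation to subspace recovery is developed in [15]. Equations of the same form arise as deterministic equivalents of random matrices [16]. Learning a shared matrix by ridge regressions comes from [17], and logarithmic objectives for low rank from [18], [19]. We are not aware of an earlier task-wise characterization by (3), or of an efficient algorithm that reaches the threshold (4).

### C. Main Contributions

1) For every family and every task, no estimator has local minimax error below $p_i(cn)/2$. This holds even for estimators that know all linear relations among the tasks.
2) A distributed algorithm that knows neither these relations nor the noise levels attains the corresponding upper bound for all tasks simultaneously.
3) Without noise, $\operatorname{str}<n-r$ makes recovery impossible. If $\operatorname{str}\ge Cn$ and $m_i\ge C(r+\log m)$, all tasks are recovered in polynomial time, and also by the ADMM of [1] applied to a suitable instance of (1).

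Section II gives the algorithms, Section III the theorems, and Section IV examples. Section V lists what remains open. Full proofs are in the Appendixes.

*Notations:* $M=\sum_im_i$ and $m_0=\min_im_i$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $P_V$ is an orthogonal projector, $\circ$ is the entrywise product, and $[\cdot]_+$ is the positive part of a symmetric matrix. The letters $c,C,C_0,\dots$ denote positive absolute constants. **Whenever an algorithm uses a block of $b$ samples, its rows and responses are first divided by $\sqrt b$.**

## II. Proposed Algorithm Framework

In the ADMM of [1], a master node computes

$$z\leftarrow\arg\min_z\ h(z)+\sum_i\frac{\beta_i}2\Big\|z_i-\Big(x_i-\frac{\lambda_i}{\beta_i}\Big)\Big\|^2. \tag{5}$$

Task $i$ minimizes $f_i(x_i)+\frac{\beta_i}2\|x_i-z_i-\lambda_i/\beta_i\|^2$ and sets $\lambda_i\leftarrow\lambda_i-\beta_i(x_i-z_i)$. The order is essentially cyclic, meaning that every node acts at least once in every window of a fixed length.

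Our first algorithm keeps the master step (5), with a rank penalty. It changes the task step and lets each task choose its own penalty $\beta_i$.

> **Algorithm 1** Self-Weighted Splitting
>
> **Initialization.** Fix $T$ and $\gamma_0$, and set $V=\{0\}$. Task $i$ sets aside $2T$ disjoint blocks of $b_i=\lfloor m_i/(4T)\rfloor$ samples.
>
> **Procedure.** Repeat (a)–(c) $T$ times.
>
> (a) Task $i$ computes the least-squares fit $x_i\in V$ on an unused block.
>
> (b) On another unused block $(A,y)$, it computes and sends
> $$v_i=x_i+A^T(y-Ax_i),\qquad \beta_i=b_i/\|y-Ax_i\|^2.$$
>
> (c) The master forms the matrix with rows $\sqrt{\beta_i}\,v_i^T$. It lets $V$ be the span of the right singular vectors whose singular values exceed $\sqrt{\gamma_0}$.
>
> **Output.** The least-squares fit $\hat x_i\in V$ on the remaining samples of task $i$.

1) *Relation to (5):* Step (c) returns the span of a solution of (5) with $h=\frac{\gamma_0}2\operatorname{rank}$ and $\lambda_i=\nabla f_i(x_i)$, where $f_i(x)=\frac{\beta_i}2\|y-Ax\|^2$.
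2) *Role of the Penalties:* In [1], the $\beta_i$ only need to be large. Here they estimate, up to a common factor, the weights $m_i/(\sigma_i^2+\text{current squared error})$ that appear in (3).

### A. A Joint Function $h$ for Exact Recovery

Algorithm 1 spends new samples in every round. For noiseless data we use each $(A_i,y_i)$ as a single block throughout. Given a shared matrix $\Gamma\succeq0$, put

$$\begin{gathered}K_i=I+A_i\Gamma A_i^T,\qquad g_i=A_i^TK_i^{-1}y_i,\qquad \hat x_i=\Gamma g_i,\\ q_i=y_i^TK_i^{-1}y_i=\min_w\big\{\|y_i-A_i\Gamma^{1/2}w\|^2+\|w\|^2\big\}.\end{gathered}$$

For an accuracy parameter $\eta>0$, consider

$$\min_{\Gamma\succeq0,\ s\ge\eta^2}\ \Phi(\Gamma,s)=\sum_i m_i\log\Big(1+\frac{q_i}s\Big)+nm_0\log s+\gamma\log\det(I+\Gamma). \tag{6}$$

This is an instance of (1) in which each node holds a copy of $(\Gamma,s)$. The function $f_i$ is the $i$th summand, extended smoothly as in Appendix C. The function $h$ consists of the last two terms, together with the constraint that all copies agree and are feasible.

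Write

$$\begin{gathered}t_i=s+q_i,\qquad \pi_i=q_i/t_i,\qquad R=(I+\Gamma)^{-1},\\ G=\frac1\gamma\sum_i\frac{m_ig_ig_i^T}{t_i},\qquad S=R^{-1/2}GR^{-1/2}.\end{gathered}$$

Then $\nabla_\Gamma\Phi=\gamma(R-G)$ and $s\,\partial_s\Phi=nm_0-\sum_im_i\pi_i$. For $\zeta\le1$, call a feasible pair *$\zeta$-stationary* if:

- $S=I+E-N$ with $E$ symmetric, $N\succeq0$ and $\|E\|_F^2+\operatorname{tr}((I-R)N)\le\zeta^2$;
- $\sum_im_i\pi_i\le2nm_0$, and either $s=\eta^2$ or $\sum_im_i\pi_i\ge nm_0/2$.

Every KKT point of (6) qualifies.

> **Algorithm 2** Scaled Projected Descent
>
> **Initialization.** Set $\Gamma=0$ and $\Lambda=\max\{1,\max_i\|A_i\|^2\}$.
>
> **Procedure.** Repeat (a)–(c).
>
> (a) Task $i$ sends $q_i,g_i$. The master minimizes $\Phi$ over the scalar $s\ge\eta^2$.
>
> (b) With $\alpha=1/(4\Lambda\max\{1,\|S\|\})$, it computes
> $$E=\frac{[I-R+\alpha(S-I)]_+-(I-R)}\alpha,\qquad N=E+I-S.$$
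>
> (c) If $\|E\|_F^2+\operatorname{tr}((I-R)N)\le\zeta^2$, stop. Otherwise set $\Gamma\leftarrow\Gamma+\alpha R^{-1/2}ER^{-1/2}$.

## III. Theoretical Results

*Assumptions:*

1) In (2), all entries of all $A_i$ and $\xi_i$ are independent standard Gaussians.
2) The $x_i^\star$ are deterministic, and $1\le r\le n/2$.

To state optimality at one family, let $\mathcal C$ consist of all families $(Hx_j^\star)_{j\le m}$, where $H:U\to\mathbb R^n$ is linear and $\|x\|\le\|Hx\|\le4\|x\|$. These families have the same linear relations as the original one. By Lemma 1, they also have the same $p_i(\gamma)$ up to a factor $16$. Throughout, $0<\delta\le1/2$.

**Theorem 1:** Suppose that all $\sigma_i>0$.

1) Let $T\ge\log_2(2+\max_j\|x_j^\star\|^2/\sigma_j^2)$, $\ell=\log(mT/\delta)$ and $\gamma_0=C_0(m+n+\ell)$. If $m_0\ge C_0T(r+\ell)$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for every $i$,
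$$\|\hat x_i-x_i^\star\|^2\le3\,p_i(512\,T\gamma_0)+C\sigma_i^2\,\frac{r+\ell}{m_i}. \tag{7}$$
2) Suppose that $n\ge C\log^3(2M)$. For every $i$ and every estimator, there is a family in $\mathcal C$ on which the squared error for task $i$ is at least $\frac12p_i(cn)$ with probability at least $1/2$.

*Proof:* The upper bound holds because one round of Algorithm 1 is dominated by one step of the fixed-point iteration for (3). For the lower bound, we perturb $U$ with covariance proportional to $W_{cn}$ and show that the data leave most of the perturbation undetermined. Appendix B gives the details. ∎

For the noiseless result, put $D=\max_i\|x_i^\star\|$. If $\operatorname{str}\ge C_1n$, then by compactness (Appendix C) there is $\Delta\in(0,D]$ such that

$$\sum_{i:\ \operatorname{dist}(x_i^\star,F)\ge\Delta}m_i\ \ge\ C_1n\,(r-\dim F)\qquad\text{for all subspaces }F\subsetneq U. \tag{8}$$

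Set $\Theta=rD^2/\Delta^2$ and $\kappa=\Theta^{(1+\log_2r)/2}$.

**Theorem 2:** Suppose that all $\sigma_i=0$. There are absolute constants $C_1,C_2,\zeta$ for which the following hold with $\gamma=C_2n$.

1) If $\operatorname{str}<n-r$ or $m_0<r$, then for every design a different family of rank at most $r$ produces the same data.
2) Suppose that $\operatorname{str}\ge C_1n$ and $m_0\ge C_1(r+\log(m/\delta))$. With probability at least $1-\delta$, for all $\eta\le cD/\kappa$, every $\zeta$-stationary point of (6) satisfies
$$\max_i\|\hat x_i-x_i^\star\|\le C(1+n/m_0)\,\kappa\eta.$$
3) On the same event, Algorithm 2 stops at a $\zeta$-stationary point within $C(n+m_0)\log(e+MD^2/\eta^2)$ rounds.
4) Apply the ADMM of [1] to (6) with sufficiently large fixed penalties, any starting point and any essentially cyclic order. All its master iterates are eventually $\zeta$-stationary.

*Proof:* Part 2 has two major steps. First, the size of $\Gamma$ outside $U$ is bounded by the number of directions of $U$ that remain unlearned. This limits how many tasks can be overfitted. Second, (8) supplies more tasks in the unlearned directions than this limit allows, and the remaining tasks would violate stationarity. Appendix C gives the details of all four parts. ∎

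### A. Discussions and Computational Complexity

The quantity $p_i(\gamma)$ depends on the sample sizes only through the ratios $m_j/\gamma$. Hence, for $m+\ell=O(n)$, Algorithm 1 with $O(T)$ times more samples matches the lower bound on every task. The extra term in (7) is the usual error of least squares when $U$ is known.

In Theorem 2, the margin $\Delta$ does not affect the sample size. Error $\epsilon D$ is reached in

$$O\big((n+m_0)\,[\log(Mn/\epsilon)+\log(2r)\log(2rD/\Delta)]\big)$$

rounds. Each round costs $O(Mn^2+n^3)$ operations and one scalar minimization. Algorithm 1 takes $T$ rounds, each with one singular value decomposition. In both algorithms a task sends $n+1$ numbers per round.

## IV. Examples and Discussion

### A. Balanced Tasks

Let $m_i=m_0$ and $\sigma_i=\sigma$. Suppose that the leverage scores $\varrho_i=x_i^{\star T}(\sum_jx_j^\star x_j^{\star T})^+x_i^\star$ are at most $\mu r/m$.

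If $M\ge2\mu r\gamma$, then $(I+\frac{m_0}{2\gamma\sigma^2}\sum_jx_j^\star x_j^{\star T})^{-1}$ is a supersolution in the sense of Lemma 1. Therefore

$$p_i(\gamma)\le2\sigma^2\gamma\varrho_i/m_0,$$

with no dependence on a condition number.

The leverage scores of the tasks outside a subspace of codimension $d$ in $U$ sum to at least $d$. Thus $\operatorname{str}\ge M/(\mu r)$, and the strength condition of Theorem 2 holds once $M\ge C_1\mu rn$.

### B. Unequal Tasks

*Strong Tasks:* Let $x_j^\star=a_ju$ with $\|u\|=1$ and $\sigma_j=\sigma$. Then $p_i=a_i^2w$, where

$$1-w=\sum_j\frac{m_j}\gamma\,\frac{a_j^2w}{\sigma^2+a_j^2w}.$$

Suppose that some tasks have a large amplitude $a$ and the others have amplitude $\sigma$. If the strong tasks hold at least $2\gamma$ samples in total, then $w\le\sigma^2/a^2$. If they hold at most $\gamma/2$, then $w\ge\gamma/(2\gamma+2M)$, however large $a$ is. Weighting tasks by $m_j/\sigma_j^2$ alone would predict $w\to0$ in both cases.

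*Groups and Outliers:* By Lemma 1, adding tasks can only decrease $W_\gamma$ at fixed $\gamma$. So $p_i$ is at most its value for any group containing task $i$, and that group need not be known.

Conversely, suppose that $x_i^\star$ is at distance $d$ from the span of all other tasks. The Sherman–Morrison formula applied to (3) gives $p_i(\gamma)\ge(1-m_i/\gamma)d^2$.

## V. Conclusion

Equation (3) describes what each task can gain from the others, and the strength (4) determines when all tasks can be recovered. Distributed nonconvex methods reach both limits in the senses stated above.

Some gaps remain. With noise, we have not removed the factor $T$, and the two bounds do not match when $m\gg n$. Theorem 2 has neither defect, but it concerns recovery of the whole family and its constants are not sharp. Non-Gaussian designs and nonlinear losses are not treated.

## Appendix A: Discussions of the Fixed-Point Equation

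Let $\mathcal T(W)$ be the inverse of the right side of the equation in (3). Call $W\succ0$ a *subsolution* if $W\preceq\mathcal T(W)$, and a *supersolution* if $\mathcal T(W)\preceq W$.

**Lemma 1:** Let all $\sigma_j>0$. Every subsolution lies below every supersolution, and (3) has a unique solution, with $W_\gamma\preceq I$. For a family in $\mathcal C$, the value of $p_i(\gamma)$ is between $1$ and $16$ times its original value.

*Proof:* The map $\mathcal T$ is monotone, and $\mathcal T(\theta W)\prec\theta\mathcal T(W)$ for $\theta>1$. Let $W_1$ be a subsolution, $W_2$ a supersolution, and $\theta$ the least number with $W_1\preceq\theta W_2$. If $\theta>1$, then $W_1\preceq\mathcal T(\theta W_2)\prec\theta W_2$, a contradiction. This gives comparison and uniqueness.

The iterates $\mathcal T^k(I)$ decrease and stay above $\mathcal T(0)\succ0$, so they converge to a solution. This solution leaves $U$ invariant.

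For the family $(Hx_j^\star)$, let $W'$ be the solution. Then $H^TW'H$ solves (3) on $U$ with $I$ replaced by $(H^TH)^{-1}$, which lies between $I/16$ and $I$. For this modified equation, $W_\gamma|_U$ is a subsolution and $16W_\gamma|_U$ is a supersolution. The same comparison argument applies. ∎

## Appendix B: Proof of Theorem 1

Standard Gaussian concentration, net, Bernstein and Chevet bounds are used as in [20].

### Upper Bound

Put $\gamma=512T\gamma_0$, $W=W_\gamma$ and $p_j=p_j(\gamma)$. Each block is independent of everything computed before it is used. We use at most $5mT$ events, each with conditional failure probability at most $\delta/(8mT)$ when $C_0$ is large.

*Least squares.* Suppose that $\dim V\le r$, and let $d_i=\operatorname{dist}(x_i^\star,V)$. On a block of $b\ge b_i$ samples, the fit has squared error

$$d_i^2+(d_i^2+\sigma_i^2)\|B^+g\|^2,$$

where $B\in\mathbb R^{b\times\dim V}$ and $g\in\mathbb R^b$ are independent and standard Gaussian. With the required probability,

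$$\|B^+g\|^2\le C(r+\ell)/b\le1/2. \tag{9}$$

*The messages.* In step (b), let $e=x_i^\star-x_i$ and $t=\|e\|^2+\sigma_i^2$. The unnormalized residual is $\sqrt t\,g$ with $g\sim\mathcal N(0,I_{b_i})$. Given $g$, the $k$th unnormalized design row is Gaussian with mean $g_ke/\sqrt t$ and covariance $I-ee^T/t$. Hence

$$\sqrt{\beta_i}\,(v_i-x_i^\star)=\frac e{\sqrt t}\Big(\|g\|-\frac{b_i}{\|g\|}\Big)+u_i,\qquad u_i\sim\mathcal N(0,I-ee^T/t). \tag{10}$$

With the required probability, $b_i/2\le\|g\|^2\le2b_i$. Together with (9), this gives

$$\beta_i\ge\frac{b_i}{4(\sigma_i^2+d_i^2)}\ge\frac{m_i}{32T(\sigma_i^2+d_i^2)}. \tag{11}$$

On this event, the first term of (10) has norm at most $3\big|\|g\|-\sqrt{b_i}\big|$. These variables are independent across tasks and have bounded sub-Gaussian norm. So the first terms form a matrix with squared Frobenius norm at most $C(m+\ell)$. The independent rows $u_i$ form a matrix with squared operator norm at most $C(m+n+\ell)$. Thus the matrix with rows (10) has norm at most $\sqrt{\gamma_0}$.

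*The master step.* Let $X$ have rows $\sqrt{\beta_i}\,x_i^{\star T}$, and let $V^+$ be the new subspace. Weyl's inequality gives $\dim V^+\le r$. The triangle inequality gives $\|X(I-P_{V^+})\|\le2\sqrt{\gamma_0}$.

With $J=I+X^TX/(4\gamma_0)$, it follows that $\|(I-P_{V^+})J^{1/2}\|^2\le2$. Therefore

$$\operatorname{dist}(x,V^+)^2\le2\,x^TJ^{-1}x\qquad\text{for all }x. \tag{12}$$

*Induction.* Suppose that $\sigma_j^2+d_j^2\le\theta(\sigma_j^2+p_j)$ for all $j$, with $\theta\ge4$. By (11) and (3),

$$J\succeq I+\frac4\theta(W^{-1}-I)\succeq\frac4\theta W^{-1}.$$

Then (12) gives $\operatorname{dist}(x_j^\star,V^+)^2\le\theta p_j/2$. So $\theta$ may be replaced by $\max\{4,\theta/2\}$.

Initially, $\theta=\max\{4,1+\max_j\|x_j^\star\|^2/\sigma_j^2\}$ is valid. The last round therefore starts with $\theta=4$ and ends with $d_i^2\le2p_i$. The output step uses at least $m_i/2$ samples, and (9) gives (7). ∎

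### Lower Bound

We use the following consequence of [21, Th. 1.2]. If $X$ is an $M\times M$ matrix with centered jointly Gaussian entries, then

$$\mathbb E\|X\|\le C\Big(\|\mathbb EXX^T\|^{1/2}+\|\mathbb EX^TX\|^{1/2}+\|\operatorname{Cov}(X)\|^{1/2}\log^{3/2}(2M)\Big). \tag{13}$$

Here $\operatorname{Cov}(X)$ is the covariance matrix of the $M^2$ entries.

*The prior.* Put $\gamma=cn$, $W=W_\gamma$, $p_j=p_j(\gamma)$ and $n'=n-r$. We may assume $p_i>0$. Let $\Psi:U\to U^\perp$ have independent $\mathcal N(0,1/n')$ entries, and take $H=I+\Psi W^{1/2}$ on $U$. The family $(Hx_j^\star)$ lies in $\mathcal C$ if $\|\Psi\|\le3$. This has probability at least $0.9$.

Index all samples by $k\le M$. If sample $k$ belongs to task $j$, subtract from its response the known contribution of $x_j^\star$, and divide by $(\sigma_j^2+p_j)^{1/2}$. This leaves

$$\tilde y_k=a_k^T\Psi z_k+\tilde\sigma_k\xi_k,\qquad z_k=\frac{W^{1/2}x_j^\star}{(\sigma_j^2+p_j)^{1/2}},$$

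where $a_k$ is standard Gaussian in $U^\perp$. By construction and by (3),

$$\|z_k\|^2+\tilde\sigma_k^2=1,\qquad\sum_kz_kz_k^T=\gamma(I-W)\preceq\gamma I. \tag{14}$$

Let $A$ and $Z$ have rows $a_k^T$ and $z_k^T$. Given the designs, $\tilde y$ is Gaussian with covariance

$$Q=\operatorname{diag}(\tilde\sigma_k^2)+Q_0(A),\qquad Q_0(A)=\frac{AA^T}{n'}\circ ZZ^T.$$

Note that $\mathbb EQ=I$.

*The matrix $Q$ is close to $I$.* Put $\epsilon=\mathbb E\|Q-I\|$. For an independent copy $A'$, the matrices $B=(A+A')/\sqrt2$ and $B'=(A-A')/\sqrt2$ are independent and standard Gaussian. Moreover, $AA^T-A'A'^T=BB'^T+B'B^T$. Jensen's inequality gives

$$\epsilon\le2\,\mathbb E\|X\|,\qquad X=\frac{BB'^T}{n'}\circ ZZ^T.$$

Condition on $B'$, whose rows are $b_k'^T$. Then $X$ is Gaussian with independent rows. By (14) and the Schur product theorem,

$$\begin{gathered}\mathbb E_BXX^T\preceq\frac{\gamma\max_k\|b'_k\|^2}{n'^2}I,\qquad \mathbb E_BX^TX=\frac{B'B'^T}{n'^2}\circ(ZZ^T)^2\preceq\frac\gamma{n'}Q_0(B'),\\ \|\operatorname{Cov}(X)\|^{1/2}=\frac1{n'}\max_k\|\operatorname{diag}(Zz_k)B'\|.\end{gathered}$$

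The vector $Zz_k$ has entries bounded by $1$ and squared norm at most $\gamma$. By Chevet's inequality and concentration, the last maximum has expectation at most $C\sqrt n$. Also $\mathbb E\max_k\|b'_k\|^2\le Cn$ and $\mathbb E\|Q_0\|\le1+\epsilon$. Hence (13) yields

$$\epsilon\le C\sqrt{(1+\epsilon)\gamma/n}+C\log^{3/2}(2M)/\sqrt n.$$

With suitable constants, $\epsilon\le1/20$. So $Q\succeq I/2$ with probability at least $0.9$.

*The posterior.* Let $v=W^{1/2}x_i^\star/\sqrt{p_i}$, a unit vector. Then $Hx_i^\star=x_i^\star+\sqrt{p_i}\,\Psi v$.

Given the data, $\Psi v$ is Gaussian with covariance $\Sigma=I/n'-YQ^{-1}Y^T$, where column $k$ of $Y$ is $a_kz_k^Tv/n'$. By (14), $\mathbb E\|Y\|_F^2\le\gamma/n'$. So $\|Y\|_F^2\le1/8$ with probability at least $0.9$.

On the last two events, $\operatorname{tr}\Sigma\ge3/4$ and $\Sigma\preceq I/n'$. A Gaussian measure gives a ball its largest mass when the ball is centered at the mean. By Chebyshev's inequality, every ball of squared radius $1/2$ then has posterior mass at most $32/n'\le0.1$.

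Thus, with probability at least $0.6$, the family lies in $\mathcal C$ and the squared error is at least $p_i/2$. Some fixed family in $\mathcal C$ therefore has the asserted property. ∎

## Appendix C: Proof of Theorem 2

### Necessity and the Margin

If $m_i<r$, add to $x_i^\star$ a nonzero vector of $U\cap\ker A_i$.

If $\operatorname{str}<n-r$, let $F$ attain (4). The linear maps $H:U\to U^\perp$ that vanish on $F$ form a space of dimension $(n-r)(r-\dim F)$. This exceeds the number of scalar equations in the system $A_iHx_i^\star=0$, $x_i^\star\notin F$. A nonzero solution gives the different family $(x_i^\star+Hx_i^\star)$, which has rank $r$ and the same data. This proves part 1.

Suppose next that (8) fails for every $\Delta=1/k$, at subspaces $F_k$. Pass to a subsequence along which the dimension and the set of distant tasks are constant and $F_k\to F$. All other tasks lie in $F$, so $\operatorname{str}<C_1n$. Hence $\operatorname{str}\ge C_1n$ implies (8) for some $\Delta>0$.

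### Two Lemmas

For a subspace $V\perp U$, put

$$\vartheta_i(V)=\|P_{U+V}(A_i^TA_i-I)P_{U+V}\|,\qquad\bar\vartheta_i(V)=\vartheta_i(V)\,\mathbf 1\{\vartheta_i(V)>1/2\}.$$

**Lemma 2:** Let $m_0\ge C(r+\log(m/\delta))$. With probability at least $1-\delta$, all subspaces $V\perp U$ and all $u\in[0,1]^m$ satisfy

$$\sum_im_iu_i\bar\vartheta_i(V)\le C\dim V\,\Big(n+\sum_iu_i\Big). \tag{15}$$

*Proof:* Fix $k\ge0$ and a nonempty set $J$ of tasks. Put $M_J=\sum_{i\in J}m_i$ and $\nu=kn+|J|(k+r+\log(8m/\delta))$. Let the columns of $Q$ be an orthonormal basis of $U$.

For $\dim V=k$, the sum $\sum_Jm_i\vartheta_i(V)$ is at most the supremum of

$$\sum_{i\in J}m_i\,a_i^T[\theta Q,\ B]^T(A_i^TA_i-I)[\theta'Q,\ B']\,a_i'$$

over $B,B'\in\mathbb R^{n\times k}$ and $a_i,a_i'\in\mathbb R^{r+k}$, with $|\theta|,|\theta'|,\|B\|,\|B'\|,\|a_i\|,\|a_i'\|\le1$.

This form is linear in each of $(\theta,B)$, $(\theta',B')$, $(a_i)_i$ and $(a_i')_i$. Its supremum is therefore at most twice its maximum over $1/8$-nets of the four unit balls. The product of the nets has at most $e^{C\nu}$ points.

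At each point, the form is a sum of $M_J$ independent centered variables with bounded subexponential norm. By Bernstein's inequality, with probability at least $1-2e^{-\nu}$, all $V$ of dimension $k$ satisfy

$$\sum_Jm_i\vartheta_i(V)\le C(\sqrt{M_J\nu}+\nu)\le M_J/4+Ck(n+|J|).$$

The second inequality uses the assumption on $m_0$. The failure probabilities, summed over $k$ and $J$, are at most $\delta$.

If $\vartheta_i(V)>1/2$ throughout $J$, the term $M_J/4$ is absorbed by the left side. This proves (15) for $u\in\{0,1\}^m$. Both sides are affine in $u$, so the general case follows. ∎

We work on this event from now on. Taking $\dim V=0$ and $\dim V=1$ gives

$$\vartheta_i(\{0\})\le1/2\ \text{ for all }i,\qquad\Lambda\le C(1+n/m_0). \tag{16}$$

Fix a $\zeta$-stationary point. Put $w_i=\Gamma^{1/2}g_i$, $e_i=x_i^\star-\hat x_i$, $\rho_i=\|A_ie_i\|$ and $\hat p_i=x_i^{\star T}Rx_i^\star$. Since $x^TRx=\min_w\{\|x-\Gamma^{1/2}w\|^2+\|w\|^2\}$, we have

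$$\begin{gathered}q_i=\rho_i^2+\|w_i\|^2=g_i^Tx_i^\star,\qquad g_i^Te_i=\rho_i^2,\\ \hat p_i\le\|e_i\|^2+\|w_i\|^2,\qquad q_i\le\Lambda\hat p_i.\end{gathered} \tag{17}$$

Stationarity gives $0\preceq S\preceq2I$, $N\preceq2I$ and $\sum_i\pi_i\le2n$. With $\Xi=(I-R)^{1/2}(E-N)$, it follows that

$$G\preceq2R\preceq2I,\qquad\Gamma^{1/2}(G-R)=\Xi R^{1/2},\qquad\|\Xi\|_F\le2\zeta. \tag{18}$$

For a subspace $V$, let $\operatorname{lev}_i(V)=\|P_{R^{1/2}V}R^{-1/2}g_i\|^2/t_i$. The Cauchy–Schwarz inequality and $S\preceq2I$ give

$$(g_i^Tx)^2\le t_i\operatorname{lev}_i(V)\,x^TRx\quad(x\in V),\qquad\sum_im_i\operatorname{lev}_i(V)\le2\gamma\dim V. \tag{19}$$

Let $\Omega$ be the compression of $R$ to $U$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $\Gamma$ to $U^\perp$, followed by zeros. Let $V_k$ be spanned by its first $k$ eigenvectors, for $0\le k\le n-r$. For a constant $L\ge3$, define

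$$\bar\mu_k=\min\{\mu_k,L\},\qquad\tau=\sum_k\bar\mu_k,\qquad\chi_i=\sum_{k=1}^{n-r}(\bar\mu_k-\bar\mu_{k+1})\bar\vartheta_i(V_k).$$

Let $\mathcal F=\{i:\chi_i\ge1/2\}$. These are the tasks that might be overfitted. Summing (15) over $k$ gives

$$\sum_im_iu_i\chi_i\le C\tau\Big(n+\sum_iu_i\Big)\qquad\text{for all }u\in[0,1]^m. \tag{20}$$

**Lemma 3:** For $i\notin\mathcal F$,

$$\|e_i\|^2\le C(\rho_i^2+\chi_iq_i),\qquad\text{and hence}\quad\hat p_i\le Cq_i. \tag{21}$$

Moreover, $L$, $C_2$ and $\zeta$ can be chosen as absolute constants so that

$$\tau\le C\operatorname{tr}\Omega+1. \tag{22}$$

*Proof:* Until the last line of this proof, $C$ does not depend on $L$, $C_2$ or $\zeta$.

Fix $i\notin\mathcal F$. Let $j$ be the largest index with $\vartheta_i(V_j)\le1/2$, which exists by (16). Then $\bar\mu_{j+1}\le2\chi_i<1$, so $\bar\mu_k=\mu_k$ for $k>j$.

Write $e_i=v-Jw_i$, with $v\in U+V_j$ and $J=(I-P_{U+V_j})\Gamma^{1/2}$. We have

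$$JJ^T\preceq\sum_{k>j}(\mu_k-\mu_{k+1})P_{V_k},\qquad\|A_iP_{V_k}\|^2\le3\bar\vartheta_i(V_k)\quad(k>j).$$

Thus $\|J\|^2\le2\chi_i$ and $\|A_iJ\|^2\le3\chi_i$. Also $\|v\|\le\sqrt2\|A_iv\|\le\sqrt2(\rho_i+\|A_iJw_i\|)$. Together with (17), this proves (21).

For (22), put $\epsilon=n/\gamma\le1$ and

$$\langle a\rangle=\frac1\gamma\sum_{i\notin\mathcal F}\frac{m_ia_i}{t_i},\qquad\mathcal E=\langle\|e\|^2\rangle,\qquad\phi=\frac1\gamma\sum_{i\in\mathcal F}m_i\pi_i.$$

Apply (20) with $u=\pi$, and use (21). This gives

$$\phi\le C\epsilon\tau,\qquad\mathcal E\le C\langle\rho^2\rangle+C\epsilon\tau. \tag{23}$$

Let $Y$ be the symmetric matrix that vanishes on $U$ and has eigenvalue $\min\{1,L/\mu_k\}$ on the $k$th eigenvector in $U^\perp$, with value $1$ when $\mu_k=0$. Then $0\preceq Y\preceq I$, $\operatorname{tr}(Y\Gamma)=\tau$ and $\Gamma^{1/2}Y\Gamma^{1/2}\preceq LI$. Put $\mathcal D=\operatorname{tr}(Y(I-R))\ge0$.

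At most $\tau/L$ of the $\mu_k$ exceed $L$. By (18), therefore,

$$\operatorname{tr}((I-Y)^2G)\le2(\operatorname{tr}\Omega+\tau/L).$$

Since $Yx_i^\star=0$, we have $\rho_i^2=g_i^T(I-Y)e_i-g_i^TY\Gamma g_i$. Summing over $i\notin\mathcal F$ gives

$$\langle\rho^2\rangle=\langle g^T(I-Y)e\rangle-\operatorname{tr}(Y\Gamma G)+\frac1\gamma\sum_{i\in\mathcal F}\frac{m_i\,g_i^TY\Gamma^{1/2}w_i}{t_i}.$$

By (18), $\operatorname{tr}(Y\Gamma G)\ge\mathcal D-2\zeta\sqrt\tau$. By Cauchy–Schwarz, the last term is at most $(\phi\operatorname{tr}(Y\Gamma YG))^{1/2}\le\sqrt{2\phi\tau}$. Applying Cauchy–Schwarz also to the first term, we obtain

$$\langle\rho^2\rangle+\mathcal D\le\sqrt{2(\operatorname{tr}\Omega+\tau/L)\,\mathcal E}+(2\zeta+\sqrt{2\phi})\sqrt\tau.$$

Combine this with (23) and absorb $\mathcal E/2$ into the left side:

$$\mathcal E+\mathcal D\le C\big(\operatorname{tr}\Omega+\tau/L+\zeta\sqrt\tau+\sqrt\epsilon\,\tau\big). \tag{24}$$

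In the other direction, the identity $\Gamma=(I-R)+\Gamma R\Gamma$ gives

$$\tau=\mathcal D+\operatorname{tr}(Y\Gamma G\Gamma)-\operatorname{tr}(Y\Gamma(G-R)\Gamma).$$

The middle term equals $\gamma^{-1}\sum_im_i\hat x_i^TY\hat x_i/t_i$. Since $\hat x_i^TY\hat x_i\le\min\{\|e_i\|^2,Lq_i\}$, it is at most $\mathcal E+L\phi$. By (18), the last term has absolute value at most $2\zeta\|\Gamma^{1/2}Y\Gamma^{1/2}\|_F\le2\zeta\sqrt{L\tau}$.

Using (23), (24) and $\zeta\sqrt{L\tau}\le\tau/L+L^2\zeta^2$, we get

$$\tau\le C\big(\operatorname{tr}\Omega+(1/L+L\sqrt\epsilon)\tau+L^2\zeta^2\big).$$

Choose $L$ large, then $\epsilon=1/C_2$ small, and then $\zeta$ small. This gives (22). ∎

### Proof of Part 2

The constants $L,C_2,\zeta$ are now fixed, and $C_1$ is chosen last.

*Step 1: $s=\eta^2$.* For $i\notin\mathcal F$, (17), (19) and (21) give $\pi_i\le C\operatorname{lev}_i(U)$. Also $\tau\le Cr$ by (22). Using (19) and (23),

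$$\sum_im_i\pi_i\le C\gamma r+\gamma\phi\le Cnr<nm_0/2.$$

Stationarity therefore forces $s=\eta^2$.

*Step 2: $\Omega$ is small.* Let $1\ge\omega_1\ge\dots\ge\omega_r>0$ be the eigenvalues of $\Omega$, and set $\omega_k=0$ for $k>r$. Let $d$ be the smallest number in $\{1,2,4,\dots\}$ with $\omega_{2d}\le\omega_d/\Theta$. Then

$$d\le r,\qquad\omega_1\le\Theta^{\log_2r}\omega_d,\qquad\operatorname{tr}\Omega\le2d.$$

In particular, $\tau\le Cd$ by (22).

Let $F$ be spanned by eigenvectors $d+1,\dots,r$ of $\Omega$. Let $\mathcal B$ be the set of tasks at distance at least $\Delta$ from $F$. By (8), $M_{\mathcal B}\ge C_1nd$. Applying (20) to the indicator of $\mathcal B$ gives

$$M_{\mathcal B\cap\mathcal F}\le Cd\,(n+M_{\mathcal B}/m_0)\le M_{\mathcal B}/2.$$

Suppose that $\omega_d\Delta^2\ge\eta^2$, and take $i\in\mathcal B\setminus\mathcal F$. Then $\hat p_i\ge\omega_d\Delta^2\ge s$, so $\pi_i\ge c$ by (21).

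Let $U'$ be spanned by the first $\min\{2d-1,r\}$ eigenvectors of $\Omega$. Split $x_i^\star=x'+x''$ with $x'=P_{U'}x_i^\star$. Then

$$x'^TRx'\le\hat p_i,\qquad x''^TRx''\le\omega_{2d}D^2\le\omega_d\Delta^2/r\le\hat p_i/r.$$

Apply (19) to both terms of $q_i=g_i^Tx'+g_i^Tx''$, and use (21):

$$c\le\pi_i\le C\big(\operatorname{lev}_i(U')+\operatorname{lev}_i(U)/r\big).$$

Summing with weights $m_i$ gives $M_{\mathcal B}/2\le C\gamma d$. This contradicts $M_{\mathcal B}\ge C_1nd$ when $C_1$ is large. Hence $\omega_d<\eta^2/\Delta^2$, and so

$$r\omega_1D^2\le\kappa^2\eta^2. \tag{25}$$

*Step 3: every task is accurate.* If $\eta\le cD/\kappa$, then (22) and (25) give $\tau\le2<L$. Thus $\mu_1\le2$. For every $i$, including those in $\mathcal F$,

$$\|P_{U^\perp}e_i\|^2=\|P_{U^\perp}\Gamma^{1/2}w_i\|^2\le2q_i.$$

By (16), $\|P_Ue_i\|\le\sqrt2\,(\rho_i+\sqrt\Lambda\|P_{U^\perp}e_i\|)$. Therefore $\|e_i\|^2\le C\Lambda q_i\le C\Lambda^2\omega_1D^2$, using (17). Now (16) and (25) finish the proof. ∎

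### Proof of Part 3

In Algorithm 2, the matrices $I-R+\alpha E$ and $\alpha N$ are the positive and negative parts of $I-R+\alpha(S-I)$. Hence the next $\Gamma$ is feasible, and

$$N\succeq0,\qquad E\succeq-I,\qquad\alpha\operatorname{tr}(EN)=-\operatorname{tr}((I-R)N).$$

Minimization over $s$ gives the second stationarity condition. So the algorithm stops only at a $\zeta$-stationary point.

Put $J_i=K_i^{-1/2}A_iR^{-1/2}$ and $\tilde g_i=R^{-1/2}g_i$. Then $\|J_i\|^2\le\Lambda$, so $\alpha J_iEJ_i^T\succeq-I/4$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/4$, one update satisfies

$$q_i^+-q_i\le-\alpha\,\tilde g_i^TE\tilde g_i+2\alpha^2\Lambda\|E\tilde g_i\|^2.$$

Keep $s$ fixed and use concavity of $\log$ and $\log\det$:

$$\begin{aligned}\frac{\Phi^+-\Phi}\gamma&\le-\alpha\operatorname{tr}(E(S-I))+2\alpha^2\Lambda\operatorname{tr}(E^2S)\\&\le-\frac\alpha2\|E\|_F^2-\operatorname{tr}((I-R)N).\end{aligned}$$

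Let $\psi^2=\|E\|_F^2+\operatorname{tr}((I-R)N)$. Since $\|S\|\le1+\psi$, every round with $\psi>\zeta$ lowers $\Phi$ by at least

$$\frac{\gamma\psi^2}{8\Lambda(1+\psi)}\ge\frac{\gamma\zeta^2}{16\Lambda}.$$

Minimizing over $s$ can only lower it further.

Always $\Phi\ge nm_0\log\eta^2$. By (16), $\|y_i\|^2\le2D^2$. Testing $s=\eta^2+2MD^2$ at $\Gamma=0$ shows that the initial gap is at most $1+nm_0\log(1+2MD^2/\eta^2)$. The round bound follows from (16). ∎

### Proof of Part 4

Let $\varphi$ be smooth and positive, equal to $1/t$ for $t\ge1/2$, and constant for $t\le0$. For symmetric $\Gamma$ and real $s$, define

$$f_i(\Gamma,s)=m_i\log\big(1+\eta^{-2}\varphi(s/\eta^2)\,y_i^T\varphi(I+A_i\Gamma A_i^T)y_i\big).$$

This agrees with (6) on the feasible set. The first two derivatives of the matrix function $\varphi$ are given by its divided differences, which are bounded. So $\nabla f_i$ is Lipschitz with some constant $L_i$.

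The function $h$ is weakly convex. Take $\beta_i\ge3L_i$, large enough that (5) is strongly convex.

We use the estimates in the proofs of [1, Lemmas 1 and 2], which follow [22]. They need only smoothness of $f_i$ and exact solution of the subproblems. Once every node has acted:

- $\lambda_i=\nabla f_i(x_i)$;
- the augmented Lagrangian is at least $\Phi(z)$, where $z=(\Gamma,s)$ is the master's common value;
- a task update lowers it by at least $\big(\frac{\beta_i-L_i}2-\frac{L_i^2}{\beta_i}\big)\|x_i^+-x_i\|^2$.

By strong convexity, a master update lowers it by a fixed positive multiple of $\|z^+-z\|^2$. Since $\Phi$ is coercive and bounded below, $z$ stays bounded and all successive differences tend to zero.

At its update times, task $i$ has $x_i^+-z^+=(\lambda_i-\lambda_i^+)/\beta_i\to0$. The essentially cyclic rule extends this to all times. The optimality condition of (5) then shows that the distance from $-\nabla\Phi(z)$ to the normal cone of the feasible set at $z$ tends to zero.

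In particular, $\gamma(R-G)=N'+o(1)$ with $N'\succeq0$ and $\Gamma N'=0$. Put $N=R^{-1/2}N'R^{-1/2}/\gamma$. Then $\operatorname{tr}((I-R)N)=0$, and $E=S-I+N\to0$ because $\Gamma$ is bounded.

Likewise, since $s$ is bounded, $nm_0-\sum_im_i\pi_i\ge-o(1)$, and this quantity is $o(1)$ whenever $s>\eta^2$. Both stationarity conditions therefore hold eventually. ∎
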